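# Nobody Leaves Until Everyone Is Done: Optimal Rates for Federated Learning with Defections

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in federated learning may leave as soon as the shared model is good enough for her, after which further training can ruin the model for her. Han, Patel, Shao and Wang (2023) gave an algorithm that prevents such defections when the losses are convex and their gradients are linearly independent. Their guarantee is asymptotic. They left open a convergence rate, as well as extensions to inexact oracles and non-convex losses.

We settle these questions. Suppose that $M$ agents have $H$-smooth losses that start at most $\Delta$ above their targets, and that their gradient matrix has least singular value at least $\sigma$. For $\sigma^2\le cH\Delta$, with $c$ an absolute constant, the optimal dimension-free number of rounds is $\Theta(MH\Delta/\sigma^2)$. The upper bound needs no convexity and meets every target exactly. The lower bound holds for convex realizable losses, even if the server may let agents leave. In particular, linear independence alone yields no dimension-free rate. We also give nearly matching bounds for small targets and for stochastic oracles.

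## 1 Introduction

A federated server shows its participants many intermediate models. A participant who only needs a certain accuracy has no reason to keep working once one of these models achieves it. After she leaves, the server can no longer see how its updates affect her. A protocol for such participants should therefore

> *bring all agents to their targets at the same time, without ever showing an agent a model that satisfies her early.*

Han et al. (2023) formalized this problem and proposed the algorithm ADA-GD. For convex, smooth, Lipschitz and realizable losses with linearly independent gradients, ADA-GD causes no defection and eventually comes close to the target loss. Their Section 5 asks for a non-asymptotic guarantee. It also lists exact oracles and convexity as limitations. To our knowledge, no rate and no lower bound on the number of rounds were known.

**Achievable Rates.** In Section 3, we give a protocol that causes no defection and satisfies every agent after at most $1+96MH\Delta/\sigma^2$ rounds. The losses may be non-convex. If a small slack is allowed, linear independence can be replaced by a margin condition that permits identical agents and more agents than dimensions.

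**Lower Bounds.** Section 4 contains our main technical result: $\Omega(MH\Delta/\sigma^2)$ rounds are necessary under all the assumptions of Han et al. With two agents, gradient descent would solve our hard instances in a constant number of rounds if nobody could leave. Defections thus cause an unbounded slowdown, and convexity does not improve the worst-case rate.

**Small Targets and Noise.** In Section 5, we obtain linear convergence under a condition satisfied by overparameterized regression, and show that its linear dependence on the condition number is necessary. For stochastic oracles, we preserve the number of rounds. Our number of oracle calls is optimal up to a logarithmic factor for two agents.

### 1.1 Related Work

Much of the work on incentives in federated learning concerns how much data agents supply (Karimireddy et al., 2022; Procaccia et al., 2025). Maleki et al. (2026) prove convergence guarantees when agents adjust these amounts during training. In the model of Han et al. (2023), participation instead depends on the iterates themselves.

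Our update belongs to the family of feasible-direction and common-descent methods (Zoutendijk, 1960; Fliege and Svaiter, 2000). Rates governed by a least singular value are known for Newton methods on underdetermined systems (Polyak and Tremba, 2020), where there are no departures to avoid.

Our lower bound adapts the chain function of Carmon et al. (2020). It uses resisting oracles (Nemirovski and Yudin, 1983), random rotations (Woodworth and Srebro, 2016), and the noise construction of Arjevani et al. (2023). It is classical that a reverse convex constraint can encode a difference of convex functions (see Tuy, 1987). The additional difficulty here is that the server may violate the constraint, either in its output or by giving up an agent. The construction must make both options useless while keeping the gradients independent everywhere.

## 2 Problem Formulation

Consider first two agents, one far from her target and one just above it. If their gradients are nearly parallel, a gradient step for the first agent makes the second leave. The server can instead follow the component of the first gradient that is orthogonal to the second. If this component has length $\gamma$, smoothness guarantees progress of order $\gamma^2/H$. We will see that no protocol can do better in general.

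### 2.1 The General Framework

There are $M\ge2$ agents. Agent $m$ has a target $\varepsilon_m$ and a loss $F_m:\mathbb R^d\to\mathbb R$ that is $H$-smooth, meaning that its gradient is $H$-Lipschitz. All norms are Euclidean. Define
$$r_m(w)=F_m(w)-\varepsilon_m,\qquad \ell(w)=\max_m r_m(w),\qquad \mathcal S=\{w:0<r_m(w)\le\Delta\ \text{for all }m\}.$$
The server knows the targets, the numerical parameters of the instance, and a starting point $w_0\in\mathcal S$.

In each round, the server broadcasts one model $w$. Every remaining agent with $r_m(w)\le0$ leaves permanently without replying. The others report $F_m(w)$ and $\nabla F_m(w)$. After the last round, the server outputs a model $\hat w$.

**Definition 1.** A protocol is *defection-free* if no agent leaves before the output. It is *successful* if $\ell(\hat w)\le0$.

Let $W(w)$ be the Gram matrix of $\nabla F_1(w),\dots,\nabla F_M(w)$. The next definition makes linear independence quantitative.

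**Definition 2.** An instance is *$\sigma$-independent* if $W(w)\succeq\sigma^2I$ for all $w\in\mathcal S$.

Whenever $W$ is invertible and $b\in\mathbb R^M$, the vector $s(b)=\sum_m(W^{-1}b)_m\nabla F_m$ satisfies
$$\langle\nabla F_m,s(b)\rangle=b_m\ \text{ for all }m,\qquad \|s(b)\|^2=b^\top W^{-1}b.\tag{1}$$

Our protocol mostly needs less. It only has to separate the worst-off agents from those about to leave.

**Definition 3.** Let $0<\gamma\le\beta$ and $\delta>0$. An instance is *$(\gamma,\beta,\delta)$-separated* if, for every $w\in\mathcal S$ with $\ell(w)>2\delta$, some $v$ with $\|v\|\le1$ satisfies:

1. $\langle\nabla F_m(w),v\rangle\le-\gamma$ whenever $r_m(w)\ge\ell(w)-\delta$;
2. $\langle\nabla F_m(w),v\rangle\ge\gamma$ whenever $r_m(w)\le\delta$;
3. $|\langle\nabla F_m(w),v\rangle|\le\beta$ for all $m$.

Applying (1) with $b\in\{\pm\gamma\}^M$ shows that a $\sigma$-independent instance is $(\gamma,\gamma,\delta)$-separated for $\gamma=\sigma/\sqrt M$ and every $\delta$.

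### 2.2 Canonical Examples and Settings

**Regular Instances.** We call an instance *regular* if it satisfies the assumptions of Han et al. The losses are convex, smooth, nonnegative and Lipschitz. They have a common zero $w^*$ and a common target $\varepsilon>0$. At every point, the nonzero gradients are linearly independent.

**Repeated Agents.** Copying an agent destroys linear independence but does not affect Definition 3. A population made of copies of $k$ agents who are $\sigma$-independent is therefore separated with $\gamma=\beta=\sigma/\sqrt k$, whatever its size.

**Overparameterized Regression.** An instance with nonnegative losses is *$\mu$-conditioned* if $W\succeq2\mu\operatorname{diag}(F_1,\dots,F_M)$ on $\mathcal S$. For example, let $F_m(w)=\frac12\|X_mw-y_m\|^2$, and suppose that the stacked data matrix satisfies $XX^\top\succeq\mu I$. Then for all $\lambda\in\mathbb R^M$,
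$$\Big\|\sum_m\lambda_mX_m^\top(X_mw-y_m)\Big\|^2\ge2\mu\sum_m\lambda_m^2F_m(w),$$
so the instance is $\mu$-conditioned.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 3 Rates of Defection-Free Protocols

Neither result in this section assumes convexity or realizability.

**Theorem 1.** *For $\sigma$-independent instances, there is a deterministic protocol that is defection-free, successful, and uses at most $1+96MH\Delta/\sigma^2$ rounds.*

We derive this from a more general statement, which allows errors in the reports.

**Theorem 2.** *Consider a $(\gamma,\beta,\delta)$-separated instance. Suppose that reported values have error at most $\delta/8$ and reported gradients have error at most $\gamma/4$. The protocol of Section 3.1 is defection-free and stops at some $w\in\mathcal S$ with $\ell(w)\le3\delta$. Its number of rounds is at most*
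$$T=1+\max\Big\{\frac{8H\Delta}{\gamma^2},\ \frac{16\beta\Delta}{\gamma\delta}\Big\}.$$

### 3.1 The Protocol

Set $\eta=\min\{\gamma/(2H),\ \delta/(4\beta)\}$ and $w=w_0$. Repeat the following steps.

1. Broadcast $w$ and obtain estimates $\hat r_m$ of $r_m(w)$ and $\hat g_m$ of $\nabla F_m(w)$. Let $\hat\ell=\max_m\hat r_m$. If $\hat\ell\le5\delta/2$, stop.
2. Let $I_{\rm high}=\{m:\hat r_m\ge\hat\ell-3\delta/4\}$ and $I_{\rm low}=\{m:\hat r_m\le3\delta/4\}$.
3. Solve the following convex program and replace $w$ by $w+\eta v$:
$$\begin{aligned}\min_v\ \|v\|^2\quad\text{s.t.}\quad&\langle\hat g_m,v\rangle\le-3\gamma/4&&(m\in I_{\rm high}),\\&\langle\hat g_m,v\rangle\ge3\gamma/4&&(m\in I_{\rm low}),\\&|\langle\hat g_m,v\rangle|\le5\beta/4&&(\text{all }m).\end{aligned}\tag{CP}$$

The solution is a signed combination of the reported gradients in which only agents with a tight constraint have nonzero weight. When the last constraints are slack, the weights solve a complementarity system with a positive semidefinite matrix. This is the dual of a hard-margin support vector machine. It also has the form of the stable equilibria for linear utilities in Blum et al. (2021), with signed entries.

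### 3.2 Proof of Theorem 2

We show that every update from a point $w\in\mathcal S$ stays in $\mathcal S$ and lowers $\ell$ by at least $\eta\gamma/4$.

Since the protocol did not stop, $\ell(w)>2\delta$. The accuracy of the reported values gives
$$\begin{aligned}m\in I_{\rm high}&\Rightarrow r_m\ge\ell-\delta,&\qquad m\notin I_{\rm high}&\Rightarrow r_m<\ell-\delta/2,\\ m\in I_{\rm low}&\Rightarrow r_m\le\delta,& m\notin I_{\rm low}&\Rightarrow r_m>\delta/2.\end{aligned}$$
By the left column and the accuracy of the gradients, the vector from Definition 3 is feasible for (CP). Hence the solution has $\|v\|\le1$.

It follows that $\langle\nabla F_m,v\rangle$ is at most $-\gamma/2$ on $I_{\rm high}$, at least $\gamma/2$ on $I_{\rm low}$, and at most $3\beta/2$ in absolute value for all agents. The Taylor remainder of the step has absolute value at most $H\eta^2/2\le\eta\gamma/4$. Therefore:

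- every loss in $I_{\rm high}$ falls by at least $\eta\gamma/4$;
- every loss in $I_{\rm low}$ rises;
- no loss changes by more than $7\eta\beta/4\le7\delta/16$.

An agent outside $I_{\rm low}$ starts with $r_m>\delta/2$, so every $r_m$ stays positive. An agent outside $I_{\rm high}$ ends below $\ell-\delta/16\le\ell-\eta\gamma/4$. This proves the claim.

There are thus at most $4\Delta/(\eta\gamma)=T-1$ updates. At termination, $\ell\le5\delta/2+\delta/8\le3\delta$. ∎

### 3.3 Proof of Theorem 1

Apply Theorem 2 with $\gamma=\beta=\sigma/\sqrt M$ and $\delta=\gamma^2/(6H)$. After at most $1+96H\Delta/\gamma^2$ rounds, the server has the reports at a point $w\in\mathcal S$ with $\ell(w)\le\gamma^2/(2H)$.

Let $v=s(-\gamma\mathbf 1)$, which has norm at most $1$ by (1). Output $\hat w=w+(\gamma/H)v$. By smoothness, every agent has
$$r_m(\hat w)\le\frac{\gamma^2}{2H}-\frac{\gamma^2}{H}+\frac{\gamma^2}{2H}=0.\qquad∎$$

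## 4 Quantitative Lower Bounds

We now show that Theorem 1 is optimal. Call a protocol *bounded* if its broadcasts and output lie in a ball around $w_0$ whose radius does not depend on $d$. The radius may depend arbitrarily on all other parameters. Protocols in this section need not be defection-free.

**Theorem 3.** *Let $M\ge2$ and $0<\sigma^2\le cH\Delta$. Fix a deterministic protocol, or a bounded randomized protocol, that uses at most $cMH\Delta/\sigma^2$ rounds. There is a regular $\sigma$-independent instance on which, with probability at least $9/10$, some two agents have average loss above $8\varepsilon$ at the output.*

*The instance has $\varepsilon=\Delta/C$, Lipschitz constant $O(\sqrt{H\Delta})$, and $\|w_0-w^*\|=O(\sqrt{M\Delta/H})$. For deterministic protocols, $d=O(MH\Delta/\sigma^2)$.*

Taking $M=2$, $H=\Delta=1$ and $\sigma\to0$ shows that a quantitative assumption cannot be avoided.

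**Corollary 1.** *For every $T$ and every deterministic $T$-round protocol, there is a regular two-agent instance on which the output has average loss above $8\varepsilon$. Its smoothness, its Lipschitz constant, $\|w_0-w^*\|$ and $1/\varepsilon$ are bounded by absolute constants.*

If agents could not leave, gradient descent would satisfy both of them on these instances in $O(H\|w_0-w^*\|^2/\varepsilon)=O(1)$ rounds.

The construction has *near* agents and *far* agents. Their losses are convex, but the gap between the two groups is a non-convex function that takes many rounds to reduce. Until it is reduced, the far agents conceal a direction that is needed to satisfy them. The server can expose this direction by giving up a near agent. However, moving along it harms that agent, and only she could have revealed how to repair the harm.

### 4.1 The Construction

The following lemma supplies the gap function $g$. We prove it in Appendix A.

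**Lemma 1.** *For every $n$, there are twice continuously differentiable functions $q,g:\mathbb R^n\to\mathbb R$ with the following properties.*

*(a) Both $q$ and $q+g$ are convex and $C$-smooth, and their partial derivatives are at most $C$ in absolute value. Moreover, $0\le q(0)\le C$ and $|g(0)|\le C$.*

*(b) $\|\nabla g(x)\|\ge1$ for all $x$.*

*(c) If $x_n\le1$, then $g(x)\ge-5n$.*

*(d) Let $k\le n$ and suppose that $|x_i|\le1/2$ for all $i\ge k$. Then $\nabla q(x)$ and $\nabla g(x)$ vanish beyond coordinate $k$. Setting $x_{k+1},\dots,x_n$ to zero changes neither the values nor the gradients of $q$ and $g$.*

Fix $n\ge M$. Let $h(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. Define the smoothed maximum
$$a\vee b=a+n\,h\big((b-a)/n\big).$$
It is convex, and its two partial derivatives are nonnegative and sum to one. It equals $a$ when $b\le a$, and
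$$\max\{a,\ b-n/2\}\le a\vee b\le\max\{a,b\}.\tag{2}$$

Split the agents into a set $\mathcal F$ of $\lfloor M/2\rfloor$ far agents and a set $\mathcal N$ of $\lceil M/2\rceil$ near agents. Let $P\subseteq\mathbb R^M$ be the subspace of vectors whose entries sum to zero within each group. A model has coordinates $x\in\mathbb R^n$, $t,y\in\mathbb R$, $z\in\mathbb R^{\mathcal N}$ and $p\in P$. Put $A=2n+\sqrt n\,t+q(x)$ and
$$G_m=\begin{cases}\big[(A+g(x)+26n)\vee(20n-\sqrt n\,y)\big]+\sqrt M\,p_m,&m\in\mathcal F,\\[3pt](A+\sqrt M\,p_m)\vee\big(\sqrt n\,(y-z_m-1)\big),&m\in\mathcal N.\end{cases}$$
The losses are $F_m=0\vee G_m=n\,h(G_m/n)$, and the starting point is the origin.

We allow any common target $\varepsilon\in(0,n]$. Agent $m$ then leaves exactly when $G_m\le\vartheta$, where $\vartheta\in(0,3n/2]$ solves $n\,h(\vartheta/n)=\varepsilon$.

The next lemma, proved in Appendix B, records the parameters of this instance.

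**Lemma 2.** *The instance is regular, with $C$-smooth and $C\sqrt n$-Lipschitz losses and $\|w^*\|\le C\sqrt{Mn}$. The origin lies in $\mathcal S$ for $\Delta=Cn$. The instance is $(cM/n)$-conditioned. If $\varepsilon=n$, it is also $c\sqrt M$-independent.*

The last lemma describes what the agents conceal.

**Lemma 3.** *Suppose that $x_n\le1$, $|y|\le1/2$ and $|z_m|\le1/2$ for all $m\in\mathcal N$.*

*(a) A near agent $m$ stays if and only if $A+\sqrt M p_m>\vartheta$. If she stays, then $G_m=A+\sqrt Mp_m$ in a neighborhood of the point.*

*(b) If all near agents stay, then every far agent has $G_m=A+g+26n+\sqrt Mp_m$ in a neighborhood of the point.*

*The following holds without these suppositions.*

*(c) If $|z_m|\le1/2$ for some $m\in\mathcal N$, then some two agents have average loss above $8n$.*

*Proof.* (a) The second argument of the smoothed maximum in $G_m$ is at most $0<\vartheta$. If the first argument is at most $\vartheta$, then $G_m\le\vartheta$ by (2). Otherwise the first argument strictly exceeds the second, so $G_m$ equals it in a neighborhood.

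(b) Averaging (a) over $\mathcal N$ gives $A>0$. By Lemma 1(c),
$$A+g+26n>21n>20n-\sqrt n\,y.$$

(c) Some far agent $m'$ has $p_{m'}\ge0$. Two applications of (2) to each agent give
$$F_{m'}\ge19n-\sqrt n\,y,\qquad F_m\ge\sqrt n\,(y-3/2)-n.$$
The sum is at least $18n-\frac32\sqrt n>16n$. ∎

### 4.2 Proof of Theorem 3

We first show that $n$ rounds do not suffice for the construction, and then rescale.

**Hiding the coordinates.** Let $D=n+1+|\mathcal N|$. Write a model as $w=(w',t,p)$ with $w'\in\mathbb R^{d'}$. Define its $D$ coordinates $(x,y,z)$ as the inner products of $w'$ with $D$ hidden orthonormal vectors. Let $u_i$ be the vector for $x_i$. This embedding preserves Lemma 2.

We run the protocol against a simulator that discloses the hidden vectors gradually. Call a broadcast or output *blind* if its inner product with every vector still undisclosed when it was chosen is at most $1/2$ in absolute value.

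**The simulator.** Consider a round $k\le n$ before which no near agent has left. After the broadcast, the simulator discloses $u_k$. It evaluates the instance with all undisclosed coordinates set to zero.

- If no near agent leaves at that point, the simulator returns the resulting departures, values and gradients. It deletes the gradient components along undisclosed vectors.
- Otherwise, let $m^*$ be the lowest-numbered near agent who leaves. The simulator removes her and discloses every vector except the one for $z_{m^*}$. It answers truthfully for all other agents in this and all later rounds. Their losses do not involve $z_{m^*}$.

In both cases, the replies depend only on disclosed vectors.

Suppose that the broadcast in round $k$ is blind. Then $|x_i|\le1/2$ for $i\ge k$, and the suppositions of Lemma 3 hold both before and after coordinates are set to zero. By Lemma 1(d) and Lemma 3(a), the same near agents leave at both points. If none leaves, Lemma 1(d) and Lemma 3(a,b) show that the simulated replies are the true ones.

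Hence, if all simulated broadcasts and the simulated output are blind, the real and simulated runs coincide. The vector for some $z_m$ is never disclosed, so Lemma 3(c) applies to the output.

**Ensuring blindness.** For a deterministic protocol, choose each hidden vector at the moment it is disclosed. Make it orthogonal to the earlier vectors and to all broadcasts so far. Choose the remaining vectors at the end in the same way, also orthogonal to the output. This is possible with $d'=D+n+1$, and it makes every point blind.

For a randomized protocol with radius $R$, draw the hidden vectors as a uniformly random orthonormal frame. Each simulated point, and each decision about what to disclose, depends only on the protocol's random seed and the vectors already disclosed. Conditionally on these, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $d'-D$. By Chebyshev's inequality and a union bound, some point fails to be blind with probability at most
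$$\frac{4(n+1)DR^2}{d'-D}.$$
This is at most $1/10$ for large $d'$. By averaging, the same bound holds for some fixed frame.

**Rescaling.** Take $\varepsilon=n$. Replace each $F_m(w)$ by $aF_m(w/b)$ and the target by $a\varepsilon$. Choose $a=\Delta/(Cn)$ and $b^2=Ca/H$, using the respective constants of Lemma 2, so that the instance has parameters $\Delta$ and $H$. Its Gram matrix on $\mathcal S$ has least eigenvalue at least $c_0MH\Delta/n$ for an absolute constant $c_0>0$.

Choose $n=\lfloor c_0MH\Delta/\sigma^2\rfloor$. The instance is then $\sigma$-independent, and $n\ge M$ whenever $\sigma^2\le c_0H\Delta$. The remaining parameter bounds follow by rescaling those of Lemma 2. ∎

## 5 Small Targets and Stochastic Oracles

### 5.1 Linear Convergence

A nonnegative $H$-smooth loss satisfies $\|\nabla F_m\|^2\le2HF_m$, so $\sigma$ shrinks as a realizable instance's target tends to zero. In this regime, $\mu$-conditioning is the more informative assumption.

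**Theorem 4.** *Consider convex $\mu$-conditioned instances with a common target $0<\varepsilon\le\Delta$. There is a defection-free successful protocol that uses*
$$O\Big(\frac{MH}{\mu}\Big(1+\log\frac{\Delta}{\varepsilon}\Big)\Big)$$
*rounds. If $\mu\le cH$ and $\varepsilon\le c\Delta$, every protocol of the types in Theorem 3 needs $\Omega(MH/\mu)$ rounds to succeed with probability above $1/10$.*

*Proof.* The gradient inequality above gives $\mu\le H$, so $\eta=\mu/(MH)$ is at most $1/2$. At $w\in\mathcal S$, take the Newton direction $v=s(-r(w))$. By (1) and $0<r_m\le F_m$,
$$\|v\|^2\le\sum_m\frac{r_m^2}{2\mu F_m}\le\frac{M\ell(w)}{2\mu}.$$
Convexity and smoothness give
$$0<(1-\eta)r_m(w)\le r_m(w+\eta v)\le(1-\eta)\ell(w)+\frac{H\eta^2}{2}\|v\|^2\le\Big(1-\frac{3\eta}4\Big)\ell(w).$$
The iterates therefore stay in $\mathcal S$ and reach $\ell\le\varepsilon$ within $\lceil\frac4{3\eta}\ln(\Delta/\varepsilon)\rceil$ rounds. Theorem 1, with $\Delta$ replaced by $\varepsilon$ and $\sigma^2=2\mu\varepsilon$, finishes in at most $1+48MH/\mu$ further rounds.

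For the lower bound, the simulation in Section 4.2 works for every target in $(0,n]$. By Lemma 2, the construction has $H/\mu\le Cn/M$, and rescaling preserves this ratio. It remains to take $n=\lfloor cMH/\mu\rfloor$. ∎

### 5.2 Stochastic Oracles

Now suppose that agents compute their reports from independent oracle calls at the broadcast model. A call returns unbiased estimates of the value and the gradient, with mean squared errors at most $\tau^2$ and $\nu^2$. Departures are still determined by the true losses.

**Theorem 5.** *(a) On a $(\gamma,\beta,\delta)$-separated instance, the conclusions of Theorem 2 hold with probability at least $1-\zeta$ using*
$$O\Big(\Big(1+\frac{\nu^2}{\gamma^2}+\frac{\tau^2}{\delta^2}\Big)\log\frac{MT}{\zeta}\Big)$$
*calls per agent per round.*

*(b) Let $M=2$, $\sigma^2\le cH\Delta$ and $\nu\ge C\sigma$. The conclusion of Theorem 3 holds for every bounded protocol that uses at most $cH\Delta\nu^2/\sigma^4$ rounds and calls, for an oracle with $\tau=O(\varepsilon\nu/\sigma)$.*

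On the instances of part (b), part (a) with $\delta=\varepsilon$ brings both losses to at most $4\varepsilon$ using $\tilde O(H\Delta\nu^2/\sigma^4)$ calls. The two bounds thus match up to a logarithmic factor. We defer the proof to Appendix C.

## 6 Conclusion

When agents leave as soon as they are satisfied, the dimension-free round complexity of federated optimization is $\Theta(MH\Delta/\sigma^2)$, for convex and non-convex losses alike. We have not determined whether the logarithm in Theorem 4 must multiply $MH/\mu$, or how the optimal number of stochastic calls depends on $M$. Our lower bounds concern reports at one shared model per round. They do not cover local training steps or different broadcasts to different agents.

## Appendix A. Proof of Lemma 1

Fix a nondecreasing, twice continuously differentiable function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
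$$\chi(s)=\int_{-\infty}^s\psi,\qquad\varphi(s)=\chi(s+3)-\chi(s-2).$$
Then $0\le\varphi\le5$. The derivative $\varphi'$ is nonnegative, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$.

Fix also a convex, twice continuously differentiable function $\omega$ on $[0,\infty)$ that vanishes on $[0,3/4]$, has $\omega''>0$ on $(3/4,5)$, and is affine on $[5,\infty)$. Define
$$\Gamma(a,b)=\chi(-1-b)-\psi(a-1)\varphi(b),\qquad\Omega(a,b)=\omega(|a|)+\omega(|b|)+\omega\big(\sqrt{a^2+b^2}\big).$$
With the convention $x_0=2$ and a large absolute constant $C_0$, let
$$g(x)=\sum_{i=1}^n\Gamma(x_{i-1},x_i)-\chi(x_n-1),\qquad q(x)=C_0\sum_{i=1}^n\Omega(x_{i-1},x_i).$$

**(a)** Write $\rho=\sqrt{a^2+b^2}$. The Hessian of $\omega(\rho)$ has eigenvalues $\omega''(\rho)$ and $\omega'(\rho)/\rho$. Both are nonnegative and bounded, and both are bounded away from zero for $\rho\in[1,4]$. In particular, $\Omega$ and $q$ are convex.

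The second derivatives of $\Gamma$ are bounded. Each is supported where one term of $\Omega$ has enough curvature to dominate it:

- $\Gamma_{aa}$ vanishes unless $a\in[1,2]$, where we use $\omega(|a|)$;
- $\Gamma_{bb}$ and $\chi''(b-1)$ vanish unless $|b|\in[1,3]$, where we use $\omega(|b|)$;
- $\Gamma_{ab}$ vanishes unless $a\in[1,2]$ and $|b|\le3$, where $\rho\in[1,4]$ and we use $\omega(\rho)$.

For large $C_0$, both $\Gamma+C_0\Omega$ and $\Gamma-\chi(b-1)+C_0\Omega$ are therefore convex. Hence $q+g$ is convex.

All summands have bounded first and second derivatives, and each coordinate occurs in a bounded number of them. This gives the bounds on smoothness and partial derivatives. At the origin, only the summands with $i=1$ can be nonzero, and $\Omega\ge0$.

**(b)** Every summand of $g$ is nonincreasing in every coordinate. Suppose that some coordinate is below $2$, and let $i$ be the first. Then $\psi(x_{i-1}-1)=1$, so
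$$\partial_ig\le-\psi(-1-x_i)-\varphi'(x_i)\le-1.$$
The last step uses the first term if $x_i\le-2$ and the second otherwise. If all coordinates are at least $2$, then $\partial_ng\le-\psi(x_n-1)=-1$.

**(c)** We have $\Gamma\ge-5$, and $\chi(x_n-1)=0$ for $x_n\le1$.

**(d)** Both $\Gamma$ and $\Omega$ vanish in a neighborhood of $[-1/2,1/2]^2$. Thus $\chi(x_n-1)$ and all summands with $i>k$ vanish in a neighborhood of the point. The remaining summands involve only $x_1,\dots,x_k$. ∎

## Appendix B. Proof of Lemma 2

**Convexity and smoothness.** Suppose that $f_1,f_2$ are convex, $O(1)$-smooth and $O(\sqrt n)$-Lipschitz. Then $f_1\vee f_2$ is convex, because $\vee$ is convex and nondecreasing in both arguments. Its gradient is
$$\nabla f_1+h'\big((f_2-f_1)/n\big)\,(\nabla f_2-\nabla f_1).$$
The scalar factor lies in $[0,1]$ and is $O(1/\sqrt n)$-Lipschitz. Hence $f_1\vee f_2$ is also $O(1)$-smooth and $O(\sqrt n)$-Lipschitz. By Lemma 1(a) and $M\le n$, this applies to every smoothed maximum in the construction.

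**The origin and a common zero.** At the origin, $2n\le G_m\le Cn$ for all $m$, so $3n/2\le F_m\le Cn$. Now take $x=0$, $p=0$, $t=-C\sqrt n$, and $y=z_m=20\sqrt n$ for all $m\in\mathcal N$. Every $G_m$ is then nonpositive by (2), so every loss is zero. This point has norm $O(\sqrt{Mn})$.

**Independence.** We claim that at every point and for every $\lambda\in\mathbb R^M$, the vector $V=\sum_m\lambda_m\nabla G_m$ satisfies
$$\|V\|\ge c\sqrt M\,\|\lambda\|.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto $P$, so that $\nabla p_m=\Pi e_m$. There are $\alpha,\alpha_m\in[0,1]$ such that
$$\nabla G_m=\begin{cases}\alpha(\nabla A+\nabla g)-(1-\alpha)\sqrt n\,e_y+\sqrt M\,\Pi e_m,&m\in\mathcal F,\\[2pt]\alpha_m(\nabla A+\sqrt M\,\Pi e_m)+(1-\alpha_m)\sqrt n\,(e_y-e_{z_m}),&m\in\mathcal N.\end{cases}$$
Write $\lambda=a+b$, where $a_m=\lambda_m$ on $\mathcal F$ and $a_m=\alpha_m\lambda_m$ on $\mathcal N$. Let $S=\sum_{m\in\mathcal F}a_m$ and $S'=\sum_{m\in\mathcal N}a_m$. The components of $V$ are
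$$V_z=-\sqrt n\,b_{\mathcal N},\qquad V_y=\sqrt n\Big(\sum_mb_m-(1-\alpha)S\Big),\qquad V_p=\sqrt M\,\Pi a,$$
$$V_t=\sqrt n\,(\alpha S+S'),\qquad V_x=(\alpha S+S')\nabla q+\alpha S\nabla g.$$

The component $V_z$ gives $\|b\|\le\|V\|/\sqrt n\le\|V\|/\sqrt M$. The component $V_y$ then gives $|(1-\alpha)S|\le2\|V\|$.

The component $V_t$ gives $|\alpha S+S'|\le\|V\|/\sqrt n$. Since $\|\nabla q\|\le C\sqrt n$ and $\|\nabla g\|\ge1$, the component $V_x$ gives $|\alpha S|\le C\|V\|$.

Hence $|S|$ and $|S'|$ are at most $C\|V\|$. Both groups have at least $M/3$ agents, so
$$\|a\|^2=\|\Pi a\|^2+\frac{S^2}{|\mathcal F|}+\frac{S'^2}{|\mathcal N|}\le\frac{C\|V\|^2}{M}.$$
Together with the bound on $\|b\|$, this proves (3).

Finally, $\nabla F_m=h'(G_m/n)\nabla G_m$. By (3), the nonzero gradients are linearly independent everywhere, and
$$W\succeq cM\operatorname{diag}\big(h'(G_m/n)^2\big).$$
If $\varepsilon=n$, then $G_m>3n/2$ on $\mathcal S$, so $W\succeq cMI$. For any $\varepsilon\le n$, we have $h'^2\ge\min\{1,2h\}$, and $F_m\le Cn$ on $\mathcal S$. Thus $h'(G_m/n)^2\ge cF_m/n$, and the instance is $(cM/n)$-conditioned. ∎

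## Appendix C. Proof of Theorem 5

**(a)** We use the median-of-means method of Nemirovski and Yudin (1983). To estimate a gradient within $\rho=\gamma/4$, divide the calls into $O(\log(MT/\zeta))$ blocks of size $\max\{1,\lceil36\nu^2/\rho^2\rceil\}$. By Chebyshev's inequality, each block mean is within $\rho/3$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate, except with probability $\zeta/(2MT)$.

On that event, some block mean is within $2\rho/3$ of more than half of the block means. Any such block mean is within $2\rho/3$ of an accurate one, and so has error at most $\rho$. Values are estimated in the same way. A union bound over agents and rounds gives the accuracy required by Theorem 2.

**(b)** Use the construction with $M=2$ and $\varepsilon=n$, embedded by a random frame as in Section 4.2. Let agent 1 be far and agent 2 be near. There is no coordinate $p$. Define
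$$\Phi_1=0\vee(A+g+26n),\qquad\Phi_2=0\vee A.$$
For $0\le j\le n$, let $O_m^j(w)$ be the value and gradient, at $w$, of the function obtained from $\Phi_m$ by fixing $x_{j+1},\dots,x_n$ at zero. It depends on the hidden vectors only through $u_1,\dots,u_j$.

*The oracle.* Let $j$ be the largest index with $|x_j|>1/2$, or $0$ if there is none. Put $E_m=O_m^{j+1}-O_m^j$ if $j<n$, and $E_m=0$ otherwise. We have $\|E_m\|\le C$, because $|x_{j+1}|\le1/2$, the function $\Phi_m$ is $C$-smooth, and its partial derivatives in $x$ are bounded.

Each call draws a fresh coin $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns
$$\big(F_m(w),\nabla F_m(w)\big)+(\xi/\pi-1)E_m(w).$$
This is unbiased, with mean squared error at most $C/\pi$.

Suppose that $|x_n|,|y|,|z_2|\le1/2$ and that the near agent stays. By Lemma 3 and its proof, the far agent also stays, and $F_m=\Phi_m$ in a neighborhood of the point. By Lemma 1(d), the reply then equals
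$$O_m^j+(\xi/\pi)\big(O_m^{j+1}-O_m^j\big).\tag{4}$$

*The simulators.* Suppose that the protocol uses at most $Q\le n/(20\pi)$ rounds and calls. By Markov's inequality, fewer than $n$ of the first $Q$ coins equal $1$, except with probability $1/20$. Condition on such a sequence of coins.

For each $k\in\{1,\dots,Q,\infty\}$, define a simulator in which the near agent leaves in round $k$.

- Before round $k$, it keeps both agents. It computes $j$ from the vectors disclosed before the current broadcast. Whenever a coin equals $1$, it discloses the next vector $u_i$. It answers each call by (4).
- In round $k$, it removes the near agent and discloses all vectors except the one for $z_2$. From then on, it runs the far agent and her oracle truthfully.

All replies depend only on disclosed vectors, and $u_n$ is undisclosed before round $k$. Apply the Chebyshev bound of Section 4.2 to each of the $Q+1$ simulators. For large $d'$, all their broadcasts and outputs are blind, except with probability $1/20$.

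On this event, let $k$ be the round in which the near agent really leaves, or $\infty$ if she never does. By (4) and induction on the calls, the real run coincides with the run of simulator $k$. Its output has $|z_2|\le1/2$, so Lemma 3(c) applies. Averaging yields a fixed frame for which this happens with probability at least $9/10$.

*Rescaling.* Rescale as in Section 4.2, so that $n=\Theta(H\Delta/\sigma^2)$. Gradients are multiplied by $\Theta(\sigma)$, so their mean squared error is at most $C\sigma^2/\pi$. Choose $\pi=C\sigma^2/\nu^2$, which is at most $1$ by assumption. The value noise then satisfies $\tau/\varepsilon\le C/(n\sqrt\pi)=O(\nu/\sigma)$, and
$$\frac{n}{20\pi}=\Theta\Big(\frac{H\Delta\nu^2}{\sigma^4}\Big).\qquad∎$$
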